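# Sharp limits on the acceleration of the reversible primal-dual hybrid gradient method with constant parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** The reversible primal-dual hybrid gradient method (RPDHG) of Xu corrects the Arrow-Hurwicz step along a Newton-like direction and has an $\mathcal O(1/t)$ ergodic rate. Whether it has a rate of higher order was left open. We determine how fast it can be in the worst case under strong convexity, over all admissible constant parameters. For strongly convex-strongly concave problems we find its best complexity up to absolute constants. When the coupling norm and primal modulus are $1$ and the dual modulus is $1/\kappa$, this complexity is $\Theta(\kappa^{3/4}\ln(1/\epsilon))$. It lies strictly between the optimal order $\kappa^{1/2}$ and the order $\kappa$ required by the twin direction of He and Yuan. With a strongly convex primal function, a bounded dual set and parameters tuned to the horizon, the best worst-case objective error of an average of the iterates and predictors is $\Theta(t^{-4/3}\ln^{1/3}t)$. Finally, in total variation denoising of one step edge of length $2N$, every admissible parameter choice needs $\Omega(N^{3/2})$ iterations per digit from some starting points near the solution. The uncorrected method locally needs only $\mathcal O(N)$.

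**Keywords** Convergence rate · Image restoration · Lower bound · Primal-dual hybrid gradient method · Saddle point problem

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\big\{\Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y)\big\}.\tag{1}$$

Here $\mathcal X\subset\Re^n$ and $\mathcal Y\subset\Re^m$ are closed and convex, $\theta_1,\theta_2$ are finite convex functions, and $\|A\|\le L$. We write $u=(x,y)$ and $\mathcal U=\mathcal X\times\mathcal Y$, and suppose that a saddle point $u^*$ exists. Total variation (TV) image restoration is a standard source of such problems [2,15].

The primal-dual hybrid gradient method (PDHG) [15], or Arrow-Hurwicz method, maps $u$ to the point $\tilde u$ given by

$$\begin{cases}\tilde x=\arg\min\{\Phi(x',y)+\frac r2\|x'-x\|^2\mid x'\in\mathcal X\},\\ \tilde y=\arg\max\{\Phi(\tilde x,y')-\frac s2\|y'-y\|^2\mid y'\in\mathcal Y\}.\end{cases}\tag{2}$$

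It need not converge [5], but it can serve as a predictor. Put

$$e(u)=u-\tilde u,\qquad Q=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix}.$$

He and Yuan [6] correct the predictor along $Qe$; we call their method PDHG-HeY. Xu's RPDHG [13] uses the Newton-like direction $Q^{-T}e$ instead:

$$u^{k+1}=u^k-\alpha_kQ^{-T}e^k,\qquad \alpha_k=\gamma\,\frac{(e^k)^TQe^k}{\|e^k\|^2},\qquad e^k=e(u^k).\tag{3}$$

For $rs>L^2/4$ and $\gamma\in(0,2)$, Xu proves convergence and an $\mathcal O(1/t)$ ergodic rate. He reports that, after tuning $r$, RPDHG outperforms both PDHG and PDHG-HeY in TV inpainting, and he asks whether it has a rate of higher order. Corrections of this kind also fit the framework of [8], which gives linear convergence under metric subregularity.

The order $1/t$ is optimal for first-order methods on general problems [9,14], so a better worst-case order requires additional structure. Suppose $\theta_1,\theta_2$ are strongly convex with moduli $\mu_1,\mu_2$. Then the Chambolle-Pock (C-P) method [2] needs $\mathcal O(1+L/\sqrt{\mu_1\mu_2})$ iterations per digit, which is optimal [14]. If only $\theta_1$ is strongly convex and $\mathcal Y$ is bounded, as in TV denoising, the optimal error is of order $1/t^2$ [3,9]. We know of no stronger lower bounds for optimally tuned RPDHG on these classes.

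We prove stronger lower bounds, together with matching upper bounds. On the first class, optimally tuned RPDHG needs $\Theta(\mathcal C)$ iterations per digit, where

$$\mathcal C=\max\Big\{1,\ \frac L{\mu_1},\ \frac L{\mu_1^{1/4}\mu_2^{3/4}},\ \Big(\frac L{\mu_2}\Big)^{2/3}\Big\},\tag{4}$$

provided $\mathcal C\ge16$. On the second class, its best ergodic rate is $t^{-4/3}\ln^{1/3}t$, with parameters depending on the horizon $t$. Thus a higher order is available, but it falls polynomially short of the optimal one. A similar loss occurs locally on a simple TV denoising problem, where the correction makes PDHG polynomially slower.

All these results concern (3) as stated, with constant $r,s,\gamma$, and the lower bounds are worst-case over feasible starting points. For $\gamma\ge1$, which includes the value used in the experiments of [13], we also obtain the bound $\kappa^{3/4}$ on a relatively open set of starting points.

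Our slow trajectories adapt the two-eigenvector zigzag of steepest descent [1]. The closest construction is that of He, Gao, Jiang, Udell and Zhang [7] for the Polyak step size. They make the step constant along a trajectory, and derive sublinear bounds by letting the instance depend on $t$. We use both ideas. The additional task here is to find eigenvectors that obstruct every choice of $r$ and $s$.

Section 2 collects the basic inequalities, and Section 3 constructs slow trajectories. Section 4 proves the matching bounds. Section 5 treats TV denoising and compares the correction directions.

## 2 Preliminaries

### 2.1 A basic assumption

We call $(r,s,\gamma)$ *admissible* if $r,s>0$, $rs>L^2/4$ and $\gamma\in(0,2)$. We always assume this, and put $\delta=1-L/(2\sqrt{rs})\in(0,1)$. For $e=(e_x,e_y)$, let $E(e)=r\|e_x\|^2+s\|e_y\|^2$. Since $|e_y^TAe_x|\le(1-\delta)E(e)$,

$$\delta E(e)\le e^TQe\le2E(e).\tag{5}$$

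Both corrections have the form

$$u^{k+1}=u^k-\alpha_kd(u^k),\qquad d(u)=H^{-1}Qe(u),\qquad\alpha_k=\gamma\,\frac{(e^k)^TQe^k}{\|d(u^k)\|_H^2}.\tag{6}$$

RPDHG has $H=QQ^T$ and PDHG-HeY has $H=I$. Lemmas 1 and 2 cover both; elsewhere $H=QQ^T$ unless stated otherwise. If $e^k=0$, the iteration rests at a saddle point and we set $\alpha_k=\gamma\min\{r,s\}$. For RPDHG we have

$$\alpha_k\ge\gamma\delta\min\{r,s\},\qquad\|u\|_H^2=r^2\|x\|^2+\|Ax+sy\|^2\le(r^2+2L^2)\|x\|^2+2s^2\|y\|^2.\tag{7}$$

### 2.2 The variational inequality of the predictor

The next lemma is the contraction estimate of [6,13], with the strong convexity terms retained.

**Lemma 1** *Let $\theta_1,\theta_2$ have strong convexity moduli $\mu_1,\mu_2\ge0$. For every $u\in\mathcal U$, the iteration (6) satisfies*

$$(\tilde u^k-u)^TQe^k\ge\Phi(\tilde x^k,y)-\Phi(x,\tilde y^k)+\frac{\mu_1}2\|\tilde x^k-x\|^2+\frac{\mu_2}2\|\tilde y^k-y\|^2,\tag{8}$$

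$$\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2=\alpha_k\big\{2(\tilde u^k-u)^TQe^k+(2-\gamma)(e^k)^TQe^k\big\}.\tag{9}$$

*Proof* The optimality conditions of (2) give

$$(\tilde x^k-x)^T(re_x^k+A^Te_y^k+A^T\tilde y^k)\ge\theta_1(\tilde x^k)-\theta_1(x)+\tfrac{\mu_1}2\|\tilde x^k-x\|^2,$$

$$(\tilde y^k-y)^T(se_y^k-A\tilde x^k)\ge\theta_2(\tilde y^k)-\theta_2(y)+\tfrac{\mu_2}2\|\tilde y^k-y\|^2.$$

Their sum is (8). By (6), the left side of (9) equals $2\alpha_k(u^k-u)^TQe^k-\gamma\alpha_k(e^k)^TQe^k$. Now substitute $u^k=\tilde u^k+e^k$. □

Since $\Phi(\tilde x^k,y^*)\ge\Phi(x^*,\tilde y^k)$, the distance $\|u^k-u^*\|_H$ never increases.

## 3 Slow trajectories

### 3.1 Motivation

Take $A=0$ and $r\gg s$. The correction (3) moves $x$ by the fraction $\alpha_k/r$ of the way to its predictor, and moves $y$ by the fraction $\alpha_k/s$. At an active dual constraint, the error is multiplied by $1-\alpha_k/s$. It grows whenever $\alpha_k>2s$, and its growth lowers $\alpha_k$. The step can therefore remain of order $s$, which damps the primal update by a factor of order $s/r$. We now make this mechanism precise.

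### 3.2 Two decoupled modes

A *linear model* is a problem (1) that has the saddle point $0$ and a linear predictor map. A *mode* with *time constant* $v>0$ is a vector $p\ne0$ with $d(p)=p/v$. Two modes are *decoupled* if they lie in orthogonal subspaces, each invariant under $Q$ and $Q^T$.

**Lemma 2** *Let $p_1,p_2$ be decoupled modes of a linear model, with time constants satisfying $v_2\ge8v_1$. There is $w\ge0$ with*

$$\|d(wp_1)\|_H^2\le\frac8{v_1}\,e(p_2)^TQe(p_2)\tag{10}$$

*such that, for either sign in $u^0=p_2\pm wp_1$, the iterates $u^k=c_kp_2+c_k'p_1$ of (6) satisfy*

$$\Big(1-\frac{4v_1}{v_2}\Big)^k\le c_k\le1,\qquad\|u^k\|_H\ge\frac1{\sqrt2}\Big(1-\frac{4v_1}{v_2}\Big)^k\|u^0\|_H.\tag{11}$$

*Proof* By homogeneity we may assume $\|d(p_i)\|_H=1$, so that $\|p_i\|_H=v_i$. Put $h_i=e(p_i)^TQe(p_i)$. Inequality (8) with $u=0$ gives

$$0<h_i\le p_i^TQe(p_i)=p_i^THd(p_i)=v_i.$$

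The vectors $d(p_i)$ and $e(p_i)=Q^{-1}Hd(p_i)$ lie in the invariant subspace of $p_i$, so all cross terms vanish. Each step multiplies $c_k$ by $1-\alpha_k/v_2$ and $c_k'$ by $1-\alpha_k/v_1$. With $W_k=(c_k'/c_k)^2$, we obtain

$$\alpha_k=\alpha(W_k):=\gamma\,\frac{h_1W_k+h_2}{W_k+1},\qquad W_{k+1}=R(\alpha_k)^2W_k,\qquad R(\alpha):=\frac{\alpha/v_1-1}{1-\alpha/v_2}.\tag{12}$$

We claim that some $W_0\le8h_2/v_1$ makes $\alpha_k\le4v_1$ for all $k$.

*Case 1: $\gamma h_2\le4v_1$.* Take $W_0=0$.

*Case 2: $\gamma h_2>4v_1$ and $\gamma h_1\le\frac32v_1$.* The number $\bar\alpha=2v_1v_2/(v_1+v_2)$ lies in $[\frac{16}9v_1,2v_1)$ and satisfies $R(\bar\alpha)=1$. Take

$$W_0=\frac{\gamma h_2-\bar\alpha}{\bar\alpha-\gamma h_1}\le\frac{2h_2}{5v_1/18}\le\frac{8h_2}{v_1}.$$

Then $W_k=W_0$ and $\alpha_k=\bar\alpha$ for all $k$.

*Case 3: $\gamma h_2>4v_1$ and $\gamma h_1>\frac32v_1$.* Take $W_0=2(\gamma h_2-2v_1)/v_1\le4h_2/v_1$. Since $0<2v_1-\gamma h_1<v_1/2$,

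$$\frac{v_1(W_0-W)}{2(W+1)}\le\alpha(W)-2v_1\le\frac{v_1W_0}{2(W+1)}.$$

Suppose $W_k\ge W_0/4$. Then $\alpha_k\le4v_1$. Also $\alpha_k>\frac32v_1$, since it is a weighted mean of $\gamma h_1$ and $\gamma h_2$. Hence $R(\alpha_k)\ge\alpha_k/v_1-1\ge\frac12$, which gives $W_{k+1}\ge W_0/4$ when $W_k\ge W_0$. When $W_k<W_0$, we have $\alpha_k\ge2v_1$, so $W_{k+1}\ge W_k$. The claim follows by induction.

Set $w=\sqrt{W_0}$. This gives (10) and the bounds on $c_k$. Finally, $\|wp_1\|_H^2\le8h_2v_1\le v_2^2=\|p_2\|_H^2$, which gives the second part of (11). □

We will use the following *localization*. Suppose the predictor of a problem, written in the variable $u-u^*$, agrees near $0$ with that of a linear model having the same $A$. Trajectories of the model can be rescaled, and their $H$-norms do not increase. Therefore every sufficiently small multiple of such a trajectory, translated by $u^*$, is a trajectory of the original problem.

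### 3.3 Modes of RPDHG

Consider the linear model

$$\Phi=\frac\mu2\|x\|^2-y_F^TA_Fx-y_J\,a^Tx,\qquad x,\ y_F\text{ free},\quad y_J\in\{0\}.\tag{13}$$

Its predictor is $\tilde x=(rx+A^Ty)/(r+\mu)$, $\tilde y_F=y_F-A_F\tilde x/s$ and $\tilde y_J=0$. Define

$$v_0=r+\frac{r^2}\mu,\qquad T(v)=\mu(v_0-v)I+\frac{v(v-r-s)}{s^2}A_F^TA_F+\frac v{v-s}\,aa^T.$$

**Lemma 3** *If $0<v\ne s$, $x\ne0$ and $T(v)x=0$, then*

$$p=\Big(x,\ \frac{v-r-s}{s^2}A_Fx,\ \frac{a^Tx}{v-s}\Big)$$

*is a mode of RPDHG for (13) with time constant $v$, and $\tilde x=(1-r/v)x$.*

*Proof* The equation $T(v)x=0$ says that $A^Ty=\big(\mu-r(r+\mu)/v\big)x$. Hence $\tilde x=(1-r/v)x$, and

$$ve_x=rx,\qquad ve_F=\frac{v-r}sA_Fx=A_Fx+sy_F,\qquad ve_J=vy_J=a^Tx+sy_J.$$

This is $ve(p)=Q^Tp$. □

In particular, suppose $a^Tx=0$ and $A_F^TA_Fx=\ell^2x$. If $\ell=0$, then $T(v_0)x=0$. If $\ell>0$, put $b=\mu s^2/\ell^2$. The equation $T(v)x=0$ becomes $v^2-(r+s+b)v+v_0b=0$, so

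$$b\ge4v_0\quad\Longrightarrow\quad T(v)x=0\ \text{ for some }v\in[b/2,\ r+s+b].\tag{14}$$

## 4 Convergence

### 4.1 Linear convergence

Let $\mathcal S(L,\mu_1,\mu_2)$ be the class of problems (1) with $\|A\|\le L$ and moduli $\mu_1,\mu_2>0$. Put

$$v_x=r+\frac{r^2+L^2}{\mu_1},\qquad v_y=s+\frac{s^2}{\mu_2},\qquad K=\frac{\max\{v_x,v_y\}}{\min\{r,s\}}.$$

The lower bound uses the following problem, with $x\in\Re^2$ and $y\in\Re^3$:

$$\Phi=\frac{\mu_1}2\|x\|^2+x_2-Lx_1y_1-\frac{\mu_2}2\|y\|^2-y_1-y_3,\qquad x_2,y_1,y_3\ge0.\tag{15}$$

It belongs to the class, has $\|A\|=L$ and $u^*=0$, and does not depend on $(r,s,\gamma)$.

**Theorem 1** *Let $(r,s,\gamma)$ be admissible.*

*(i) On every problem in $\mathcal S(L,\mu_1,\mu_2)$, RPDHG satisfies*

$$\|u^{k+1}-u^*\|_H^2\le\Big(1-\frac{\gamma(2-\gamma)\delta^2}{20K}\Big)\|u^k-u^*\|_H^2.$$

*(ii) If $K\ge8$, then (15) has a starting point $u^0\in\mathcal U\setminus\{0\}$ with*

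$$\|u^t\|_H\ge2^{-1/2}(1-4/K)^t\|u^0\|_H\qquad\text{for all }t.$$

*Proof* (i) Let $B=\mu_1\|\tilde x^k-x^*\|^2+\mu_2\|\tilde y^k-y^*\|^2+E(e^k)$. Lemma 1, (5) and (7) give

$$\|u^k-u^*\|_H^2-\|u^{k+1}-u^*\|_H^2\ge\tfrac12\gamma(2-\gamma)\delta^2\min\{r,s\}\,B.$$

By the Cauchy-Schwarz inequality,

$$\|x^k-x^*\|^2\le\Big(\frac1r+\frac1{\mu_1}\Big)\big(r\|e_x^k\|^2+\mu_1\|\tilde x^k-x^*\|^2\big),$$

and likewise for $y$. Since $L^2<4rs$,

$$(r^2+2L^2)\Big(\frac1r+\frac1{\mu_1}\Big)\le2v_x+8s,\qquad2s^2\Big(\frac1s+\frac1{\mu_2}\Big)=2v_y.$$

Thus (7) yields $\|u^k-u^*\|_H^2\le10\max\{v_x,v_y\}B$, which proves (i).

(ii) Near $0$, the predictor of (15) has $\tilde x_2=\tilde y_1=\tilde y_3=0$. It therefore agrees with the linear model in which these three variables are constrained to $\{0\}$. The blocks $x_2$, $y_3$, $y_2$ and $(x_1,y_1)$ are orthogonal and invariant under $Q$ and $Q^T$.

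The first three blocks are modes with time constants $r$, $s$ and $v_y$. For the last block, Lemma 3 applies with $\mu=\mu_1$, $a=L$ and

$$T(v)=\mu_1(v_0-v)+\frac{L^2v}{v-s}.$$

This function changes sign on $(s,\infty)$, and a root there satisfies $v>v_0+L^2/\mu_1=v_x$.

We thus have decoupled modes with $v_1=\min\{r,s\}$ and $v_2\ge Kv_1$. Each involves at most one sign-constrained variable, so their signs can be chosen to make $u^0$ feasible. Lemma 2 and localization give (ii). □

It remains to optimize over the parameters.

**Theorem 2** *Let $\mathcal C$ be given by (4), and suppose $\mathcal C\ge16$ and $0<\epsilon\le\frac12$. Consider the target $\|u^t-u^*\|_H\le\epsilon\|u^0-u^*\|_H$.*

*(i) With $\gamma=1$, $s=\min\{L,\mu_2\mathcal C\}$ and $r=L^2/s$, RPDHG meets the target on all of $\mathcal S(L,\mu_1,\mu_2)$ once $t\ge480\,\mathcal C\ln(1/\epsilon)$.*

*(ii) For every admissible $(r,s,\gamma)$, there is a feasible starting point for (15) from which the target requires $t\ge\frac1{32}\mathcal C\ln(1/\epsilon)$.*

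*Proof* (i) Here $s\le L\le r$ and $\delta=\frac12$. We have

$$\frac{v_y}s\le2\mathcal C,\qquad\frac{v_x}s\le\frac{L^2}{s^2}+\frac{2L^4}{\mu_1s^3}.$$

If $s=L$, the last expression is $1+2L/\mu_1\le3\mathcal C$. If $s=\mu_2\mathcal C$, it is again at most $3\mathcal C$, because $L^2/\mu_2^2\le\mathcal C^3$ and $L^4/(\mu_1\mu_2^3)\le\mathcal C^4$. Hence $K\le3\mathcal C$, and the factor in Theorem 1(i) is at most $1-1/(240\,\mathcal C)$.

(ii) Each of the numbers

$$1,\qquad\frac{r^2+L^2}{\mu_1r},\qquad\frac{r^2}{\mu_1s},\qquad\frac rs,\qquad\frac s{\mu_2}$$

is at most $K$. The second is at least $2L/\mu_1$. Weighted geometric means of the last three give

$$K\ge\Big(\frac{r^2}{\mu_1s}\Big)^{1/4}\Big(\frac s{\mu_2}\Big)^{3/4}=\frac{\sqrt{rs}}{\mu_1^{1/4}\mu_2^{3/4}},\qquad K\ge\Big(\frac rs\Big)^{1/3}\Big(\frac s{\mu_2}\Big)^{2/3}=\frac{(rs)^{1/3}}{\mu_2^{2/3}}.$$

Since $rs>L^2/4$, we conclude that $K\ge\mathcal C/2\ge8$. Theorem 1(ii) now gives $\|u^t\|_H\ge2^{-1/2}\exp(-16t/\mathcal C)\|u^0\|_H$. To finish, use $\sqrt2\,\epsilon\le\sqrt\epsilon$. □

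For $L=\mu_1=1$ and $\mu_2=1/\kappa\le1$, we get $\mathcal C=\kappa^{3/4}$. If the two moduli are exchanged, then $\mathcal C=\kappa$. The order in which the variables are updated therefore changes the complexity polynomially, whereas the C-P method has order $\kappa^{1/2}$ in both cases.

Zigzag trajectories of adaptive step rules can be unstable [7,11]. For $\gamma\ge1$, the exponent $3/4$ does not depend on exceptional starting points.

**Proposition 1** *Let $\kappa\ge256$, $L=1$, and let $(r,s,\gamma)$ be admissible with $\gamma\ge1$. There are a problem in $\mathcal S(1,1,1/\kappa)$ and a nonempty relatively open set of starting points in $\mathcal U$ from which*

$$\liminf_{t\to\infty}\|u^t-u^*\|^{1/t}\ge1-32\kappa^{-3/4}.$$

*Proof* If $s>\kappa^{-1/4}$, take $\Phi=\frac12x^2-\frac1{2\kappa}y^2$ on $\{0\}\times\Re$. Every step multiplies $y$ by $1-\gamma/(1+s\kappa)\ge1-2\kappa^{-3/4}$.

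Otherwise $s\le\frac14$ and $r>1/(4s)\ge1$. Take $\Phi=\frac12x^2-y-\frac1{2\kappa}y^2$ on $\Re\times[0,\infty)$, and any sufficiently small $u^0$ with $x^0\ne0$ and $y^0>0$. By localization, (12) holds with $h_1=v_1=s$, $h_2=r$ and $v_2=r+r^2\ge2r$. Here

$$\varphi(W):=R(\alpha(W))=\frac{(\gamma-1)W+\gamma r/s-1}{(1-\gamma s/v_2)W+1-\gamma r/v_2}.$$

The coefficient $\gamma-1$ is nonnegative and the other three coefficients are positive, so $W\varphi'/\varphi>-1$. Also $\varphi'<0$, because $\alpha'<0$ and $R'>0$. Hence the map $\ln W\mapsto\ln W+2\ln\varphi(W)$ has derivative in $(-1,1)$.

If this map has a fixed point, every orbit converges to it, and $\alpha_k\to\bar\alpha<2s$. If it has none, then $\varphi>1$ everywhere, since $\varphi(0)>1$. In that case $W_k\to\infty$ and $\alpha_k\to\gamma s<2s$. In both cases $x^k$ never vanishes, and eventually

$$x^{k+1}/x^k\ge1-2s/r^2\ge1-32s^3\ge1-32\kappa^{-3/4}.\qquad\square$$

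### 4.2 Ergodic convergence rate

We now drop strong concavity. Let $\mathcal P(L,\mu,D)$ consist of problems (1), together with starting points $u^0\in\mathcal U$, such that

$$\|A\|\le L,\qquad\theta_1\text{ is }\mu\text{-strongly convex},\qquad\operatorname{diam}\mathcal Y\le D,\qquad\|x^0-x^*\|\le D.$$

Let $P(x)=\max_{y\in\mathcal Y}\Phi(x,y)$ be the primal objective, and set

$$\lambda_t=\Big(\frac{L^4\ln t}{\mu t}\Big)^{1/3},\qquad\epsilon_t=\frac{D^2\lambda_t}t=D^2\Big(\frac{L^4\ln t}\mu\Big)^{1/3}t^{-4/3}.$$

**Theorem 3** *There is $t_0=t_0(L,\mu)$ such that the following hold for all $t\ge t_0$.*

*(i) Take $\gamma=1$, $s=5\lambda_t$ and $r=L^2/s$. On all of $\mathcal P(L,\mu,D)$, the average $\hat x$ of the RPDHG predictors defined in (17) satisfies $P(\hat x)-P(x^*)\le50\,\epsilon_t$.*

*(ii) For every admissible $(r,s,\gamma)$, there is an instance in $\mathcal P(L,\mu,D)$ on which every convex combination $\hat x$ of $x^0,\dots,x^t,\tilde x^0,\dots,\tilde x^t$ satisfies $P(\hat x)-P(x^*)\ge\epsilon_t/20000$.*

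*Proof* Throughout, "large $t$" refers to a threshold depending only on $L$ and $\mu$.

(i) For large $t$ we have $s\le L\le r$ and $r\ge\mu$. Also $\delta=\frac12$ and $\alpha_k\ge s/2$. Fix $y\in\mathcal Y$ and put

$$U_k=\|u^k-(x^*,y)\|_H^2-4s^2D^2,\qquad B_k=\mu\|\tilde x^k-x^*\|^2+\tfrac12E(e^k).$$

By (7) and $\|\tilde y^k-y\|\le D$,

$$U_k\le6r^2\big(\|e_x^k\|^2+\|\tilde x^k-x^*\|^2\big)+4s^2\|e_y^k\|^2\le\frac{12r^2}\mu B_k.$$

Hence $\alpha_kB_k\ge\max\{0,\eta U_k\}$, where

$$\eta=\frac{\mu s}{24r^2}=\frac{125\ln t}{24t}.$$

Let $t'=\lfloor t/2\rfloor$. Set $\eta_k=\eta$ for $k<t'$ and $\eta_k=0$ otherwise. Since $\Phi(x^*,\tilde y^k)\le P(x^*)$, Lemma 1 gives

$$2\alpha_k\big(\Phi(\tilde x^k,y)-P(x^*)\big)\le U_k-U_{k+1}-\alpha_kB_k\le(1-\eta_k)U_k-U_{k+1}.\tag{16}$$

We discount the early iterations geometrically, a standard device for such recursions (see, e.g., [12]). Define

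$$\omega_k=\prod_{k<j<t}(1-\eta_j),\qquad\Upsilon=\sum_{k=0}^{t-1}\omega_k\alpha_k,\qquad\hat x=\frac1\Upsilon\sum_{k=0}^{t-1}\omega_k\alpha_k\tilde x^k.\tag{17}$$

For large $t$ we have $\eta<1$, $(1-\eta)^{t'}\le t^{-2}$ and $5r^2t^{-2}\le s^2$. Moreover $\Upsilon\ge st/4$, $U_0\le5r^2D^2$ and $U_t\ge-4s^2D^2$. Multiply (16) by $\omega_k$, sum, and use convexity:

$$2\Upsilon\big(\Phi(\hat x,y)-P(x^*)\big)\le(1-\eta)^{t'}U_0-U_t\le5s^2D^2.$$

Maximizing over $y$ gives $P(\hat x)-P(x^*)\le10sD^2/t=50\epsilon_t$.

(ii) With $\ell\ge0$ and $M>0$ to be chosen, consider

$$\Phi=\frac\mu2x^2-\ell xy_1-My_2,\qquad\mathcal X=\Re,\quad\mathcal Y=\big[-\tfrac D3,\tfrac D3\big]\times\big[0,\tfrac D3\big].\tag{18}$$

Then $x^*=0$ and $P(x)=\frac\mu2x^2+\frac{\ell D}3|x|$. We first work in the linear model (13) with $A_F=\ell$ and $a=0$. The unit vector $p_1$ on the $y_2$-axis is a mode with time constant $s$. Let $C_0=4(1+4\mu^2/L^2)^{1/2}$. We choose a second mode $p_2=(x^0,y_1^0,0)$, with time constant $v$, from Lemma 3.

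*Case A: $v_0\ge16st/\ln t$.* Take $\ell=0$, $v=v_0$ and $x^0=D/(3C_0)$, so that $y_1^0=0$. For large $t$ we have $r\ge\mu$, since $r<\mu$ would imply $v_0/s<8\mu^2/L^2$. Thus $v\ge2r$.

*Case B: $v_0<16st/\ln t$.* Since $v_0>r^2/\mu>L^4/(16\mu s^2)$, we have $s^3>\lambda_t^3/256$, and so $s>\lambda_t/7$. Take

$$\ell^2=\frac{\mu\lambda_t}{448t},\qquad x^0=\frac{\ell D}{3\mu}.$$

For large $t$, $\ell\le\min\{s,L\}$ and $x^0\le D/(3C_0)$. Also $b=\mu s^2/\ell^2\ge64st\ge4v_0$. By (14), we can choose $v$ with

$$\max\{32st,\,2v_0\}\le v\le r+s+b.$$

Lemma 3 then gives $0<y_1^0\le b\ell x^0/s^2=D/3$.

In both cases $v\ge\max\{8s,2r,r^2/\mu\}$ and $e(p_2)=\big(rx^0/v,\ \ell(1-r/v)x^0/s,\ 0\big)$. Apply Lemma 2 with $u^0=p_2+wp_1$. By (10) and (5),

$$w^2\le16\Big(\frac{r^3}{sv^2}+\frac{\ell^2}{s^2}\Big)(x^0)^2\le16\Big(\frac{\mu^2}{rs}+1\Big)(x^0)^2\le(C_0x^0)^2\le\frac{D^2}9.$$

Thus $u^0$ is feasible for (18). Along the model trajectory,

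$$\tilde y_1^k=c_k\big(y_1^0-\ell(1-r/v)x^0/s\big)\in\big[-\tfrac D3,\tfrac D3\big],$$

because both terms in the difference lie in $[0,D/3]$. The trajectory is bounded, so we may choose $M>s\sup_k|y_2^k|$. The predictor of (18) then has $\tilde y_2^k=0$. Hence the model trajectory is also a trajectory for (18).

We have $x^k\ge\tilde x^k\ge c_kx^0/2$. In Case A, (11) gives $c_k\ge\exp(-8st/v_0)\ge t^{-1/2}$ for $k\le t$. Therefore $P(\hat x)\ge\mu(x^0)^2/(8t)\ge\epsilon_t$ for large $t$. In Case B, $c_k\ge1-4st/v\ge\frac78$ for $k\le t$, and

$$P(\hat x)\ge\frac{\ell D}3\cdot\frac{x^0}4=\frac{\ell^2D^2}{36\mu}=\frac{\epsilon_t}{16128}.\qquad\square$$

The instances in Proposition 1 and Theorem 3 can be given $\|A\|=L$ exactly. It suffices to append one primal and one dual variable, both constrained to $\{0\}$ and coupled by $L$.

## 5 An example from image restoration

### 5.1 Denoising a step edge

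Let $z\in\Re^{2N}$ have its first $N$ entries equal to $-1$ and the rest equal to $1$. Put $(\nabla x)_i=x_{i+1}-x_i$. The TV denoising problem for $z$ is

$$\min_{x\in\Re^{2N}}\ \max_{y\in[-1,1]^{2N-1}}\Big\{y^T\nabla x+\frac\mu2\|x-z\|^2\Big\}.\tag{19}$$

Here $A=-\nabla$, and we take $L=\|\nabla\|\in[\sqrt2,2)$. If $\mu N>1$, its saddle point is

$$x^*=\Big(1-\frac1{\mu N}\Big)z,\qquad y_i^*=\frac{\min\{i,2N-i\}}N.$$

Indeed, $\nabla^Ty^*=z/N$, and $\nabla x^*$ vanishes except for a positive entry at $i=N$, where $y_N^*=1$. Uniqueness follows from strong convexity and the injectivity of $\nabla^T$.

**Theorem 4** *Let $N\ge2$, $\mu N>1$ and $\sqrt\mu\,N^{3/2}\ge184$. Put $\ell=2\sin\frac\pi{2N}$.*

*(i) For every admissible $(r,s,\gamma)$, there are feasible points $u^0\ne u^*$ arbitrarily close to $u^*$ from which RPDHG on (19) satisfies, for all $t$,*

$$\|u^t-u^*\|_H\ge\frac1{\sqrt2}\Big(1-\frac{92}{\sqrt\mu\,N^{3/2}}\Big)^t\|u^0-u^*\|_H.$$

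*(ii) With $r=\mu/(\ell+\ell^2/4)$ and $s=4/r$, the uncorrected PDHG satisfies, from every point sufficiently close to $u^*$,*

$$\limsup_{t\to\infty}\|u^t-u^*\|^{1/t}\le1-\frac1{N+1}.$$

*Proof* Near $u^*$, the dual predictor has $\tilde y_N=1$ and all its other constraints are inactive. In the variable $u-u^*$, the predictor is therefore that of (13). Here $a^T$ is row $N$ of $A$, and $A_F$ consists of the other rows. The matrix $A_F^TA_F$ is the direct sum of two path Laplacians on $N$ vertices, each with eigenvalues $4\sin^2\frac{j\pi}{2N}$, $0\le j<N$.

(i) The reflection $x_i\mapsto x_{2N+1-i}$, $y_i\mapsto-y_{2N-i}$ is an orthogonal involution commuting with $Q$ and $Q^T$. Call its eigenvectors for $1$ and $-1$ even and odd. An even mode and an odd mode are decoupled.

The symmetric matrix $T(v)$ preserves the odd primal vectors, and $a$ is odd. We have $T(0)\succ0$, while $a^TT(v)a\to-\infty$ as $v\uparrow s$. Hence $T(v_1)x=0$ for some $v_1\in(0,s)$ and some odd $x\ne0$. The dual part of the corresponding mode $p_1$ is a linear combination of $Ax$ and the $N$-th unit vector. Thus $p_1$ is odd.

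Every even $x$ satisfies $a^Tx=0$, and $A_F^TA_F$ has even eigenvectors for the eigenvalues $0$ and $\ell^2$. Put $b=\mu s^2/\ell^2$. If $b<4v_0$, use the first eigenvector and $v_2=v_0$. Otherwise use the second, with $v_2$ from (14). In either case $v_2\ge\max\{v_0,b/4\}$. Since $rs>\frac12$ and $\ell\le\pi/N$,

$$\frac{v_2}s\ge\Big(\frac{r^2}{\mu s}\Big)^{1/4}\Big(\frac{\mu s}{4\ell^2}\Big)^{3/4}=\frac{\sqrt{\mu rs}}{(2\ell)^{3/2}}\ge\frac{\sqrt\mu\,N^{3/2}}{23}\ge8.$$

Lemma 3 provides an even mode $p_2$ with this time constant, and its $y_N$-entry is zero. Apply Lemma 2 and localization, choosing the sign so that $y_N^0\le1$. This proves (i).

(ii) The local linear map of PDHG sets the error in $y_N$ to zero. Put $\beta=r/(r+\mu)=(1+\ell/2)^{-2}$. On $\ker A_F$, the map is multiplication by $\beta$. Each nonzero singular value $\sigma\in[\ell,2]$ of the full-row-rank matrix $A_F$ contributes the block

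$$\begin{pmatrix}\beta&\beta\sigma/r\\-\beta\sigma/s&1-\beta\sigma^2/4\end{pmatrix}.$$

Its determinant is $\beta$. Its trace is positive and at most $1+\beta-\beta\ell^2/4=2\sqrt\beta$. As in Polyak's analysis of the heavy ball method [10], both eigenvalues have modulus $\sqrt\beta$. The spectral radius is therefore $1/(1+\sin\frac\pi{2N})\le N/(N+1)$, which proves (ii). □

### 5.2 Comparison

*The twin direction.* For PDHG-HeY on (15), the blocks $x_2$, $y_3$ and $y_2$ are modes with time constants $1/r$, $1/s$ and $1/s+1/\mu_2$. They provide a ratio

$$v_2/v_1\ge\max\{r,s\}/\mu_2>L/(2\mu_2).$$

If $L/\mu_2\ge16$, Lemma 2 shows that every admissible parameter choice has a trajectory with convergence factor at least $1-8\mu_2/L$. On $\mathcal S(1,1,1/\kappa)$, PDHG-HeY thus needs $\Omega(\kappa)$ iterations per digit, against $\Theta(\kappa^{3/4})$ for RPDHG. The Newton-like direction has a provable polynomial advantage over its twin.

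*Exact line search.* The step in (3) comes from a lower estimate of the decrease in distance. Suppose it is replaced by $\gamma$ times the exact minimizer of $\|u^k-\alpha d(u^k)-u^*\|_H$. Then (12) holds with $h_i=v_i$, and the proof of (11) is unchanged. The lower bounds of Theorems 1, 2 and 4 therefore persist.

*Rescaling.* Apply RPDHG with unit proximal parameters to the variables $\sqrt r\,x$ and $\sqrt s\,y$. In the original variables, the predictor is still (2), and the correction becomes

$$u^{k+1}=u^k-\gamma\,\frac{(e^k)^TQe^k}{E(e^k)}\begin{pmatrix}I&0\\-\frac1sA&I\end{pmatrix}e^k.\tag{20}$$

This is a unit triangular correction, as in Gaussian back substitution [4]. Take $\gamma=1$, $r=L\sqrt{\mu_1/\mu_2}$ and $s=L\sqrt{\mu_2/\mu_1}$. The rescaled problem has coupling norm at most $1$ and both moduli equal to $\sqrt{\mu_1\mu_2}/L$. Theorem 1(i) applies to it with $\delta=\frac12$ and $K=1+2L/\sqrt{\mu_1\mu_2}$, which is the optimal order. The loss in Theorem 2 is therefore caused by the unequal diagonal blocks of $Q^{-T}$.

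## 6 Conclusions

Under strong convexity, tuning the constant parameters of RPDHG gives a partial acceleration, whose worst-case order we have determined. The best complexity is given by (4) when both functions are strongly convex. The best ergodic rate is $t^{-4/3}\ln^{1/3}t$ when only the primal function is strongly convex and the dual set is bounded. In the first case, the normalization (20) restores the optimal complexity at the same cost per iteration. Our lower bounds do not cover parameters that vary during the iteration, and they do not describe typical starting points when $\gamma<1$.
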